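# On-line PCA with Frobenius Movement Costs: Twice the Rank Gives Competitive Ratio √k, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line Principal Component Analysis when the subspace pays for its own motion. The cost of a sequence of projection matrices is its total quadratic approximation error plus the Frobenius length of its path. We give a deterministic algorithm that uses subspaces of dimension $2k$. Over a known number $T$ of trials and from a common start, it costs at most $\sqrt k\,\mathrm{polylog}(k+T)$ times as much as the best sequence of $k$-dimensional subspaces, plus a constant. The dimension of the instances does not enter the bound. When this dimension is large, the factor $\sqrt k$ is necessary even for randomized algorithms. The same holds when each instance must be contained exactly. In that version rank $k$ already gives the ratio $k^{3/2}\,\mathrm{polylog}(k+T)$, and a second algorithm removes $T$ at the price of a higher power of $k$.

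## 1 Introduction

The on-line PCA algorithm of Warmuth and Kuzmin [WK06] is analyzed against the best fixed subspace. Their experiment concerns something more: the data shifts, and the algorithm turns from one subspace to the next. We ask how far an algorithm has to turn, compared with a sequence of subspaces chosen in hindsight, when both pay for their errors and for their motion.

The difficulty is that the two costs have different orders. An instance at a small distance $s$ from the current subspace causes an update of size about $s$, but a loss of only $s^2$. The usual analyses control the sum of the squares. We need the sum of the distances.

The method of [WK06] is to solve the problem for subsets of coordinates and then lift the solution to matrices. For subsets, with movement measured in the trace norm, our problem is paging. There an algorithm with twice the space of its comparator is 2-competitive [ST85]. We show that this does not lift: for subspaces in high dimension the ratio is $\Omega(\sqrt k)$, in both the trace and the Frobenius norm.

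Our main result matches this lower bound in the Frobenius norm, up to logarithms of $k$ and of the horizon, as soon as the algorithm may exceed rank $k$ by a fixed fraction. The trick is to use a convex function as the parameter. In each trial we cap its slope, add the current loss and normalize. The average Hessian of its Moreau envelope is then a matrix with eigenvalues in $[0,1]$ that moves slowly, and we round this matrix to a subspace.

## 2 On-line PCA with Moving Subspaces

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. All projections are orthogonal. Fix $2\le k\le h<n$. The comparator has rank $k$ and starts at a known projection $Q^0$ on $\mathbb R^n$. The algorithm has rank $h$ and starts at a projection $P^0$ whose range contains that of $Q^0$. Put
$$\kappa=\frac{h+1}{h+1-k}.$$
Thus $\kappa=k+1$ if $h=k$, and $\kappa\le1+1/\epsilon$ if $h\ge(1+\epsilon)k$.

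In trial $t$ the algorithm receives an instance $x^t$ with $|x^t|\le1$, incurs the usual loss, and moves to a new rank $h$ projection $P^t$. We compare
$$\mathrm{cost}=\sum_{t=1}^T\Big(|x^t-P^{t-1}x^t|^2+\|P^t-P^{t-1}\|\Big)$$
with
$$\mathrm{OPT}=\min_{Q^1,\dots,Q^T}\sum_{t=1}^T\Big(|x^t-Q^tx^t|^2+\|Q^t-Q^{t-1}\|\Big),$$
where the $Q^t$ are rank $k$ projections. We call this the *PCA version*. In the *exact version* the instances are unit vectors, only movement is charged, and we require $P^tx^t=x^t$ and $Q^tx^t=x^t$. Unless stated otherwise, the norm is the Frobenius norm.

**Fact 1.**

(a) Let $A,B$ be symmetric. Then $\|\psi(A)-\psi(B)\|_F\le\|A-B\|_F/\delta$ for every $(1/\delta)$-Lipschitz function $\psi$. Also $\|EF\|_F\le\|A-B\|_F/\delta$ if $E,F$ are spectral projections of $A,B$ for sets of eigenvalues at distance at least $\delta$.

(b) Projections of equal rank satisfy $\|P-P'\|_F=\sqrt2\,\|(I-P)P'\|_F$.

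(c) Let $P$ and $E$ be projections of rank $h$ and at most $h$. There is a rank $h$ projection $\mathrm{ext}(P,E)$ whose range contains that of $E$ and whose distance from $P$ is $\sqrt2\,\|(I-P)E\|_F$.

(d) If $X-X'$ has rank one, the projections onto the graphs of the linear maps $X$ and $X'$ are at trace norm distance at most $2\|X-X'\|_F$.

*Proof.* For (a), use $u^\top(A-B)v=(\alpha-\beta)u^\top v$ for eigenvectors $u,v$ of $A,B$ with eigenvalues $\alpha,\beta$. For (b), expand the squares. For (c), add to the range of $E$ a subspace of $\mathrm{range}(P)\cap\ker E$ of dimension $h-\operatorname{rank}E$, and apply (b). In (d) there is a single nonzero principal angle, and its sine is at most $\|X-X'\|_F$. ∎

## 3 Maintaining a Convex Function

Our parameter is a lower semicontinuous convex function $f:\mathbb R^n\to[0,\infty]$ with $f(0)=0$. Informally, $f(y)$ is the evidence against $y$ being orthogonal to the comparator. Let $\gamma$ be a standard Gaussian vector and let
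$$\varphi_f(\gamma)=\min_y\Big\{\tfrac12|\gamma-y|^2+f(y)\Big\}.$$
Denote the minimizer by $y_f$, and put $z_f=\gamma-y_f$. The envelope $\varphi_f$ is convex, its gradient $z_f$ is 1-Lipschitz, and $z_f$ is a subgradient of $f$ at $y_f$ [Mor65]. Define
$$\dim f=\mathbb E|z_f|^2,\qquad W(f)=\mathbb E\nabla^2\varphi_f=\mathbb E[\gamma z_f^\top]=\mathbb E[(\gamma\gamma^\top-I)\varphi_f].\tag1$$
The three expressions for $W(f)$ agree by Gaussian integration by parts. The first shows that $0\preceq W(f)\preceq I$. The second, with Bessel's inequality, gives
$$\|W(f)\|_F^2\le\dim f,\qquad |x-W(f)x|^2\le\mathbb E(x\cdot y_f)^2.\tag2$$
For example, if $f$ is $0$ on the kernel of a projection $Q$ and $\infty$ elsewhere, then $W(f)=Q$ and $\dim f=\operatorname{rank}Q$.

In the PCA version let $\ell^t(y)=(x^t\cdot y)^2$. In the exact version let $\ell^t(y)$ be $0$ if $x^t\cdot y=0$, and $\infty$ otherwise. Put
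$$N=k+T,\qquad\lambda=\sqrt k+6\sqrt{\ln N}.$$

> **Algorithm 1** Capped convex function
>
> Let $f^0$ be $0$ on $\ker Q^0$ and $\infty$ elsewhere. For $t=1,\dots,T$:
>
> 1. Cap: $g^t(y)=\min_u\{f^{t-1}(u)+\lambda|y-u|\}$.
> 2. Update: $\hat f^t=g^t+\lambda\ell^t$.
> 3. Normalize: $f^t=c\hat f^t$, for the largest $c\in(0,1]$ with $\dim(c\hat f^t)\le k$.
> 4. Output $W^t=W(f^t)$.

As $c\to0$, the minimizer for $c\hat f^t$ tends to the projection of $\gamma$ onto the domain of $\hat f^t$. By dominated convergence, $\dim(c\hat f^t)$ is continuous in $c$ and tends to at most $1<k$. So step 3 is well defined, and $c<1$ implies $\dim f^t=k$. By (2), all outputs lie in the convex set
$$\mathcal W=\{W:0\preceq W\preceq I,\ \|W\|_F^2\le k\}.$$

**Theorem 1.** *Let $W^0=Q^0$ and $\widehat W^t=W(\hat f^t)$. In both versions,*
$$\sum_t\Big(\|\widehat W^t-W^{t-1}\|_F+\|W^t-\widehat W^t\|_F\Big)\le144\,\lambda\ln N\cdot\mathrm{OPT}+O(N^{-6}).$$
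*In the PCA version $\sum_t|x^t-\widehat W^tx^t|^2\le\mathrm{OPT}+N^{-7}$. In the exact version $W^tx^t=x^t$ for all $t$.*

*Proof.* Capping and normalizing decrease the envelope pointwise, and the update increases it. Let $C_t,D_t,S_t\ge0$ be the absolute changes of $\mathbb E\varphi$ in steps 1, 2 and 3 of trial $t$.

Let $\Pi$ project onto the span of the instances and the range of $Q^0$. Its rank is at most $N$, and all functions in the algorithm vanish on its kernel. Hence all envelopes lie between $0$ and $|\Pi\gamma|^2/2$. In particular, the difference of any two has $L^2$ norm at most $N$.

*Capping changes little.* Write $y,z$ for $y_f,z_f$ with $f=f^{t-1}$. If $|z|\le\lambda$, the subgradient inequality gives $g^t(y')\ge f(y)+z\cdot(y'-y)$ for all $y'$. Substituting this into the definition of $\varphi_{g^t}$ shows that the envelope at $\gamma$ is unchanged. The function $|z|$ is 1-Lipschitz with mean at most $\sqrt k$. Gaussian concentration gives $\Pr(|z|>\lambda)\le N^{-18}$, so $C_t\le N^{-8}$ by Cauchy–Schwarz.

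*The comparator pays for the updates.* For a rank $k$ projection $Q$, define
$$\Psi(f,Q)=\tfrac k2+\mathbb Ef((I-Q)\gamma)-\mathbb E\varphi_f.$$
Choosing $y=(I-Q)\gamma$ in the envelope shows that $\Psi\ge0$. Also $\Psi(f^0,Q^0)=0$. We follow $\Psi$ through trial $t$, along an optimal comparator sequence.

Since $g^t\le f^{t-1}$, capping raises $\Psi$ by at most $C_t$. Since $g^t$ is $\lambda$-Lipschitz, replacing $Q^{t-1}$ by $Q^t$ then raises it by at most $\lambda\|Q^t-Q^{t-1}\|_F$. The update changes it by $\lambda|x^t-Q^tx^t|^2-D_t$.

Normalizing does not raise $\Psi$. Indeed, suppose $c<1$ and let $y=y_{f^t}$. Then $\mathbb E\varphi_{f^t}=k/2+\mathbb Ef^t(y)$, so $\Psi(f^t,Q^t)\ge0$ says that $\mathbb Ef^t(y)\le\mathbb Ef^t((I-Q^t)\gamma)$. Using $y$ as a candidate in the envelope of $\hat f^t$, we obtain
$$S_t\le\Big(\frac1c-1\Big)\mathbb Ef^t(y)\le\mathbb E\,(\hat f^t-f^t)((I-Q^t)\gamma),$$
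as claimed. Summing over trials gives
$$\sum_tD_t\le\lambda\,\mathrm{OPT}+N^{-7}.\tag3$$
After the last trial with $c<1$, if there is one, we have $\mathbb E\varphi_{f^t}\ge k/2=\mathbb E\varphi_{f^0}$. Therefore $\sum_tS_t\le\sum_tD_t$.

*Monotone changes move the matrix little.* Let $\Delta\ge0$ be the absolute pointwise change of the envelope in one step. By (1), the matrix moves a distance $\sup_U\mathbb E[\xi\Delta]$, where $\xi=\gamma^\top U\gamma-\operatorname{tr}U$ and $U$ is symmetric with $\|U\|_F=1$.

We diagonalize $U$ and use $\ln\mathbb Ee^{\theta(\gamma_1^2-1)}\le2\theta^2$ for $|\theta|\le1/4$. This gives $\mathbb Ee^{|\xi|/4}\le3$, and hence $\mathbb E(|\xi|-r)_+^2\le96e^{-r/4}$. With $r=72\ln N$,
$$\mathbb E[\xi\Delta]\le r\,\mathbb E\Delta+\mathbb E[(|\xi|-r)_+\Delta]\le72\ln N\cdot\mathbb E\Delta+10N^{-8}.$$
Summing over all $3T$ steps proves the movement bound.

*The loss.* Let $y=y_{\hat f^t}$. Then $\varphi_{\hat f^t}\ge\varphi_{g^t}+\lambda\ell^t(y)$, so $\mathbb E\ell^t(y)\le D_t/\lambda$. The claim for the PCA version follows from (2) and (3). In the exact version $y_{f^t}$ is orthogonal to $x^t$, and (2) gives $W^tx^t=x^t$. ∎

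## 4 From Matrices to Subspaces

A matrix in $\mathcal W$ has at most $h$ eigenvalues above $\sqrt{k/(h+1)}$. We cannot simply track the corresponding eigenvectors. If $j$ eigenvalues drift together but cross the threshold one at a time, the matrix moves $O(\sqrt j)$ and the subspace moves $\Omega(j)$. We therefore use several thresholds, refreshed at geometrically decreasing rates. Let
$$L=\lceil\log_2\sqrt{2h}\,\rceil,\qquad\delta=\frac{1-\sqrt{k/(h+1)}}{L+1}\ge\frac1{2\kappa(L+1)},\qquad\psi(w)=\min\Big\{1,\frac{1-w}\delta\Big\}.$$
Fix a deterministic choice of $\mathrm{ext}$ in Fact 1(c).

> **Algorithm 2** Rounding
>
> Join $W^0,W^1,\dots$ by segments. Traverse the path as $W(s)$, $s\ge0$, at Frobenius speed $\delta/2$. Let $E_i(s)$ be the spectral projection of $W(s)$ for the eigenvalues above $1-(i+1)\delta$. Define $P(s)$ as follows.
>
> 1. Put $s_i=2^i\lfloor s/2^i\rfloor$ and $R_{L+1}=P^0$.
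> 2. For $i=L,\dots,0$, put $R_i=\mathrm{ext}(R_{i+1},E_i(s_i))$.
> 3. Let $P(s)$ be the projection with kernel $\psi(W(s))\ker R_0$.
>
> Output $P^t=P(s)$ when the path reaches $W^t$.

**Theorem 2.** *For any $W^0=Q^0,W^1,\ldots\in\mathcal W$, Algorithm 2 produces on-line rank $h$ projections with*
$$|x-P^tx|\le\frac2\delta|x-W^tx|\ \text{ for all }x,\qquad\sum_t\|P^t-P^{t-1}\|_F\le\frac{8L+14}\delta\sum_t\|W^t-W^{t-1}\|_F.$$

*Proof.* Each $E_i$ has rank at most $h$, so the $R_i$ are well defined. At $s=0$ they all equal $P^0$.

First consider an interval $j\le s<j+1$, with $j$ an integer. Here $R_0$ is constant. Let the columns of $Y$ be an orthonormal basis of its kernel, and put $A(s)=\psi(W(s))Y$. Since $\ker R_0\subseteq\ker E_0(j)$, we have $A(j)=Y$. By Fact 1(a), $\|A(s)-A(s')\|_F\le|s-s'|/2$. Thus the singular values of $A(s)$ are at least $1/2$, the rank of $P(s)$ is $h$, and
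$$|x-P(s)x|\le2|A(s)^\top x|\le\frac2\delta|x-W(s)x|.$$
Moreover $P(s')(I-P(s))=P(s')(A(s)-A(s'))A(s)^+$, where $A^+$ is the pseudoinverse. By Fact 1(b), $P(s)$ moves at speed at most $\sqrt2$. Returning to $R_0$ at the end of the interval costs at most another $\sqrt2$.

It remains to bound the jumps of $R_0$. For $i<L$ we have $|s_i-s_{i+1}|\le2^i$, and consecutive thresholds differ by $\delta$. Parts (c) and (a) of Fact 1 give
$$\|R_i-R_{i+1}\|_F\le\sqrt2\,\|(I-E_{i+1}(s_{i+1}))E_i(s_i)\|_F\le2^i.$$
At a positive integer $j$, let $i\le L$ be largest such that $2^i$ divides $j$. If $i<L$, then $R_{i+1}$ does not change, so $R_0$ jumps by at most $2(1+2+\dots+2^i)\le2^{i+2}$. If $i=L$, the jump is at most $\sqrt{2h}\le2^L$.

Up to parameter $s$, the jumps therefore add up to at most $4(L+1)s$. The whole path of $P$ has length at most $(4L+7)s$, while that of $W$ has length $\delta s/2$. ∎

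**Theorem 3.** *Let $2\le k\le h\le2k$ and let $T$ be known. In any dimension $n>h$, Algorithms 1 and 2 together satisfy*
$$\mathrm{cost}\le O\Big(\kappa\big(\sqrt k+\sqrt{\ln N}\big)\ln N\,\ln^2k+\kappa^2\ln^2k\Big)\cdot\mathrm{OPT}+O(1)$$
*in the PCA version with the Frobenius norm, where $N=k+T$ and the constants are absolute. In the exact version the term $\kappa^2\ln^2k$ can be dropped.*

*Proof.* We have $L=O(\ln k)$ and $1/\delta=O(\kappa\ln k)$. The movement bound, and feasibility in the exact version, follow from Theorems 1 and 2.

For the loss, let $a=|x^t-\widehat W^tx^t|$ and $b=\|\widehat W^t-W^{t-1}\|_F$. Since $|x^t|\le1$,
$$|x^t-P^{t-1}x^t|^2\le\Big(\frac{2a}\delta+\min\Big\{1,\frac{2b}\delta\Big\}\Big)^2\le\frac{8a^2}{\delta^2}+\frac{4b}\delta.$$
Theorem 1 bounds the sums of $a^2$ and of $b$. The additive terms total $O(1)$ because $\kappa\le k+1\le N$. ∎

For $h\ge(1+\epsilon)k$ with $\epsilon>0$ fixed, the ratio is $\sqrt k\,\mathrm{polylog}\,N$. Since $\|P-P'\|_1\le\sqrt{2h}\,\|P-P'\|_F$, the same algorithm then has ratio $k\,\mathrm{polylog}\,N$ in the trace norm.

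## 5 Lower Bounds

The first bound adapts the hypercube construction of [FL93]. The comparator rotates only one direction at a time, so the choice of norm hardly matters. The rotation is so small that it does not pay to store the new direction in a spare dimension.

**Theorem 4.** *The following hold in both versions.*

*(a) Let $n\ge3h$ and let $T$ be a multiple of $2k^2$. There is a distribution on sequences of unit instances such that $\mathrm{OPT}\le T/k^{5/2}$, while every randomized algorithm has expected cost at least $T/(24k^2)$. This holds in the Frobenius norm and in the trace norm.*

*(b) Let $T$ be a multiple of $k$. In the Frobenius norm, every deterministic algorithm has cost at least $T$ on some sequence with $\mathrm{OPT}\le(T/k)\sqrt{2(h+1-k)}$.*

*Proof.* (a) We proceed in rounds of $2k^2$ trials. Let $q_1,\dots,q_k$ be an orthonormal basis of the comparator's current subspace. Draw a uniform unit vector $u$ orthogonal to it, and independent uniform signs $\sigma_i$. For $i=1,\dots,k$, present $2k$ times the unit vector $x_i$ in direction $q_i+\sigma_iu/k$. The comparator moves to the span of the $x_i$. It has no loss, and by Fact 1(d) it pays at most $2/\sqrt k$.

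Let $Z$ be the algorithm's cost in the round, and let $P_i$ be its projection just before $x_i$ first appears. In the exact version it pays at least $|(I-P_i)x_i|$ for $x_i$. In the PCA version, let $e^2$ be its smallest loss on a copy of $x_i$. Then it pays at least
$$|(I-P_i)x_i|-e+2ke^2\ge|(I-P_i)x_i|-\frac1{8k}.$$
The sign $\sigma_i$ is independent of $(P_i,u)$. By convexity, the average of $|(I-P_i)x_i|$ over $\sigma_i$ is at least $|(I-P_i)u|/(2k)$. Also $|(I-P_i)u|\ge|(I-P_1)u|-Z$, and
$$\mathbb E|(I-P_1)u|\ge\mathbb E|(I-P_1)u|^2\ge1-\frac h{n-k}\ge\frac12.$$
Summing over $i$ gives $\mathbb EZ\ge\frac12(\frac12-\mathbb EZ)-\frac18$. Hence $\mathbb EZ\ge1/12$.

(b) Fix a space of dimension $h+1$ containing the range of $Q^0$. Always present a unit vector of this space that lies in $\ker P^{t-1}$. The algorithm pays at least one per trial. Every $k$ trials the comparator moves, within the space, to a subspace containing the next $k$ instances. The complements of its subspaces in that space have dimension $h+1-k$, so each move costs at most $\sqrt{2(h+1-k)}$. ∎

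Part (a) forces a ratio of $\Omega(\sqrt k)$, and a horizon polynomial in $k$ makes an additive constant negligible. Thus Theorem 3 is optimal up to logarithms when $\kappa=O(1)$ and $n\ge3h$.

## 6 Removing the Horizon

We now treat the exact version in the trace norm, without any dependence on $T$. The factor $\ln N$ in Theorem 1 came from averaging against an unbounded Gaussian weight. We replace this average by a Kalman filter. The analysis rests on a time-varying form of the Hankel matrix bound in [BD87].

**Lemma 1.** *Let $U$ have operator norm at most one. Suppose its rows and columns are arranged in one list, so that $U_{ij}=0$ unless column $j$ precedes row $i$. Suppose that for every cut of the list, the block of later rows and earlier columns has rank at most $h$. Then for nonnegative vectors $\alpha,\beta$,*
$$\sum_{i,j}\alpha_i|U_{ij}|\beta_j\le2h\,(|\alpha|^2+|\beta|^2).$$

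*Proof.* By scaling and continuity, assume that all $\alpha_i^2$ and $\beta_j^2$ are positive integers. Replace row $i$ by $\alpha_i^2$ adjacent copies, each divided by $\alpha_i$, and do the same for the columns. The hypotheses are preserved, and the left side becomes the sum of the absolute entries.

The new list has length $M=|\alpha|^2+|\beta|^2$. Group the nonzero entries by the sum of their row and column positions in the list. There are fewer than $2M$ groups. The entries of a group lie in distinct rows and columns of the block cut at their common midpoint. Their absolute sum is at most the trace norm of this block, which is at most $h$. ∎

We also use a theorem of Sellke [Sel20, Theorem 1.1]. Given nonempty closed convex sets in $\mathbb R^h$ one at a time, a deterministic on-line algorithm starting at $0$ can visit them with total movement at most $h$ times the off-line optimum.

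**Lemma 2.** *Let pairs $(a^t,b^t)\in\mathbb R^h\times\mathbb R^m$ with $a^t\ne0$ arrive on-line. For a uniform $\omega\in\{\pm1\}^m$, let $\mathrm{opt}(\omega)$ be the length of the shortest path from $0$ that visits the hyperplanes $\{y:a^t\cdot y=\omega\cdot b^t\}$ in order. A deterministic on-line algorithm finds matrices $X^0=0,X^1,\dots$ with $X^ta^t=b^t$, with increments of rank at most one, and with*
$$\sum_t\|X^t-X^{t-1}\|_F\le8h^2\,\mathbb E\,\mathrm{opt}(\omega).$$

*Proof.* Run Sellke's algorithm for every $\omega$, obtaining points $y^t(\omega)$. For each $j=(t,\omega)$ with a nonzero step $d_j=y^t(\omega)-y^{t-1}(\omega)$, put $\beta_j=(2^{-m}|d_j|)^{1/2}$. Then $|\beta|^2\le h\,\mathbb E\,\mathrm{opt}(\omega)$.

We maintain a matrix $M$ with $h$ rows, initially without columns. In trial $t$ we append the columns $\beta_jd_j/|d_j|$ for the new indices $j$, and put
$$r^t=M^\top a^t,\qquad\rho^t=b^t-X^{t-1}a^t.$$
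If $r^t\ne0$, we set
$$v^t=\frac{Mr^t}{|r^t|^2},\qquad X^t=X^{t-1}+\rho^t(v^t)^\top,\qquad M\leftarrow\big(I-v^t(a^t)^\top\big)M.$$
Otherwise we leave $X$ and $M$ unchanged. By induction, for the current $M$, $X$ and $y$,
$$\sum_{j\text{ belonging to }\omega}\beta_jM_j=2^{-m}\big(y(\omega)-X^\top\omega\big).$$
Take the inner product with $a^t$ just before the update. Khintchine's inequality then gives
$$|\rho^t|\le2\,\mathbb E|\omega\cdot\rho^t|\le2\sum_j\beta_j|r^t_j|.\tag4$$
In particular $r^t=0$ implies $\rho^t=0$. Otherwise $a^t\cdot v^t=1$. In both cases $X^ta^t=b^t$.

Let $U$ have the rows $r^t/|r^t|$ for $r^t\ne0$, padded with zeros, and let $\alpha_t=|v^t||r^t|$. The update projects the rows of $M$ orthogonally to $r^t$ and lowers $\|M\|_F^2$ by $\alpha_t^2$. Hence $|\alpha|^2\le|\beta|^2$. The resulting identity $Mr^t=0$ survives appending columns and multiplying on the left, so the rows of $U$ are orthonormal.

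List rows and columns in order of creation. The columns present at a cut are afterwards only multiplied on the left by common $h\times h$ matrices. So the rank condition of Lemma 1 holds, and (4) gives
$$\sum_t|v^t||\rho^t|\le2\sum_{t,j}\alpha_t|U_{tj}|\beta_j\le8h|\beta|^2.\qquad∎$$

Lemma 2 tracks subspaces that are graphs over a reference subspace. We choose the reference using a matrix in $\mathcal F=\{W:0\preceq W\preceq I,\ \operatorname{tr}W=k\}$. These are the complements of the capped density matrices of [WK06], up to scale. Let $B$ be the unit ball and $\eta=1/(3\kappa)$.

> **Algorithm 3** Tracking in stages
>
> Start with $W=Q^0$. At the beginning of a stage, set $K=\{0\}$ and move to a projection $R$ onto $h$ leading eigenvectors of $W$. In the first stage take $R=P^0$. In each trial of the stage:
>
> 1. Set $K\leftarrow B\cap(K+\mathbb Rx^t)$ and define $w(V)=\mathbb E\max_{v\in K}v\cdot(I-V)\gamma$.
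> 2. If $w(W)\le\eta$, write $x^t=(a^t,b^t)$ in $\mathrm{range}(R)\oplus\ker R$. Move to the graph of $X^t$ from Lemma 2, which is restarted in each stage.
> 3. Otherwise move to any rank $h$ projection containing $x^t$. Take a subgradient $G$ of $w$ at $W$, replace $W$ by the point of $\mathcal F$ nearest to $W-\eta G$ in the Frobenius norm, and end the stage.

**Theorem 5.** *Let $2\le k\le h\le2k$. In the exact version with the trace norm, Algorithm 3 has cost $O(\kappa^2k^2)\cdot\mathrm{OPT}$, for all $n>h$ and all $T$.*

*Proof.* The set $K$ is convex, symmetric and contained in $B$. So $w$ is convex and 1-Lipschitz in the Frobenius norm. Step 1 does not increase $w(Q^t)$, since $(I-Q^t)x^t=0$. By induction, $w(Q^t)\le r$, where $r$ is the comparator's movement so far in the stage.

*The number of stages.* A move from $Q$ to $Q'$ raises $\|W-Q\|_F^2$ by $2\operatorname{tr}(W(Q-Q'))\le2\|Q-Q'\|_1$. Step 3 changes it by at most
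$$-2\eta\,(w(W)-w(Q^t))+\eta^2\le-\eta^2+2\eta r.$$
It starts at zero, so at most $3\,\mathrm{OPT}/\eta^2=27\kappa^2\,\mathrm{OPT}$ stages are completed.

*The cost of a stage.* Consider the trials served by step 2. The $(h+1)$-st eigenvalue of $W$ is at most $k/(h+1)$, so $I-R\preceq\kappa^2(I-W)^2$. Thus $\kappa(I-W)\gamma$ is distributed as $(I-R)\gamma$ plus an independent centered Gaussian. Jensen's inequality gives $w(R)\le\kappa w(W)\le1/3$. Therefore
$$|(I-R)v|\le\sqrt{\pi/2}\;w(R)\le\tfrac12\qquad\text{for all }v\in K.\tag5$$
As $x^t\in K$, this shows that $a^t\ne0$.

By minimum norm duality, $\mathrm{opt}(\omega)$ is the maximum of $\sum_tc_t\,\omega\cdot b^t$ over all $c$ with $|\sum_{t\ge s}c_ta^t|\le1$ for every $s$. Fix such a $c\ne0$. Let $v_s=\sum_{t\le s}c_tx^t$ and $\nu=\max_s|v_s|$. By induction $v_s/\nu$ lies in the set $K$ of trial $s$. Also $|Rv_s|\le2$. So (5) gives $\nu\le2+\nu/2$, that is, $\nu\le4$.

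Viewing $\omega$ as a vector of $\ker R$, we get $\mathrm{opt}(\omega)\le4\max_{v\in K}v\cdot\omega$, with $K$ taken at the last trial served by step 2. Writing each Gaussian coordinate as a sign times its absolute value and applying Jensen's inequality,
$$\mathbb E\,\mathrm{opt}(\omega)\le4\sqrt{\pi/2}\;w(R)\le6\,w(R).$$
By Lemma 2 and Fact 1(d), these trials cost at most $96h^2w(R)\le32h^2$. Ending the stage and moving to the next $R$ costs at most $4h$.

If some stage is completed, the total number of stages is at most twice the number of completed ones, and the theorem follows. Otherwise $W=Q^0$ throughout, and $w(R)\le\kappa w(Q^0)\le\kappa\,(w(Q^T)+\|Q^T-Q^0\|_F)\le2\kappa\,\mathrm{OPT}$. The bound $96h^2w(R)$ then suffices. ∎

## 7 Conclusions

With a fixed fraction of spare dimensions, tracking a moving subspace in the Frobenius norm has competitive ratio $\sqrt k$, up to logarithms of $k+T$. Warmuth and Kuzmin asked for general reductions from the matrix case to the diagonal case. Theorem 4 shows that with trace norm movement costs, no reduction can preserve competitive ratios.

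Shifting data is treated for on-line PCA in [WK08, YL19], but the algorithm is not charged for moving. Woodruff and Zhou [WZ26] limit the changes of a subspace that approximates each prefix of the data. Their bounds are not relative to a moving comparator.

The closest work is on chasing convex bodies and functions [FL93, AGGT20, Sel20]. Applied to $\mathcal F$, it gives the ratio $O(\min\{n^2,n\sqrt{\log T}\})$ and produces matrices rather than subspaces. For general convex requests and unbounded horizon, a ratio linear in the dimension is necessary [Chr26]. The dimension-free bounds of [AGG20] need well-conditioned costs or low-dimensional requests, and ours are neither.

Moving with an average gradient of a monotonically changing convex function is the idea of the functional Steiner point [Sel20]. The concentration step in Theorem 1 follows [BKL+20], and $\dim f$ extends the statistical dimension of [ALMT14]. What we add is the use of the average Hessian, together with the normalization by $\dim f$ that keeps the required slope near $\sqrt k$ in every dimension.

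Several gaps remain. For $h=k$, the deterministic Frobenius ratio of the exact version lies between $\Omega(k)$ and $k^{3/2}\,\mathrm{polylog}\,N$. For $h=2k$ and large $n$, the trace norm ratio lies between $\Omega(\sqrt k)$ and $k\,\mathrm{polylog}\,N$. We do not claim that the horizon-free ratios of Theorem 5, $O(k^2)$ for $h=2k$ and $O(k^4)$ for $h=k$, are optimal. Finally, our algorithms use exact expectations, and we have not addressed their running time.
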